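# The Minimax Rate for Training a Smooth, Dense Residual Mixture of Experts with K Active Experts per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse routing evaluates only $K$ of the $M$ experts in each layer of a Mixture-of-Experts (MoE) model. We determine what this restriction costs when the goal is a stationary point of the dense-routing loss. We consider $N$ residual layers with multiplier $1/N$, bounded experts, and derivatives bounded up to order $s+1$ (in mean square for the loss). Algorithms have black-box access to the model and see each of $T$ tokens once. In the worst case over instances of all dimensions, the smallest achievable expected gradient norm is

$$
\Theta\left(T^{-1/3}+\Big[\frac1N\Big(\frac1K-\frac1M\Big)\Big]^{\min\{K,\,s/2\}}\right),
$$

with constants depending only on $s$. Thus, for $K\le s/2$ and $K<M$, every algorithm has an error floor of order $N^{-K}$, and each additional expert gains one power of the depth. In this range, a routing rule with signed gradient weights attains the optimal rate while activating only $N+O(1)$ experts per token on average. If a budget of $R$ activations is charged $NK$ per token and $R=N^{1+a}$ with fixed $0<a\le 3s/2$, then the smallest order-optimal $K$ as $N\to\infty$ is $\lceil a/3\rceil$, for every larger $M$.

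## 1. Introduction

MoE models separate the number of parameters from the computation spent on a token (Jacobs et al., 1991; Shazeer et al., 2017; Fedus et al., 2022). A gate scores $M$ experts, and only $K$ of them are evaluated. A small $K$ allows more tokens to be processed, while a large $K$ keeps the computation close to that of the full mixture.

The paper from which this work starts, cited as [S], studies this trade-off through nonconvex stochastic optimization. It bounds the loss gap between sparse and dense routing, states an $O((1+M/K)/\sqrt T)$ bound on the squared gradient norm of top-$K$ SGD, and chooses $K$ by minimizing that bound under a compute budget.

An upper bound for one algorithm cannot show that any value of $K$ is necessary. It also leaves open whether the gap to dense routing is caused by the top-$K$ rule or by sparsity itself. We answer both questions for the dense-routing loss of smooth residual models with multiplier $1/N$, in a single-pass black-box model. Our contributions are as follows.

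- **The minimax rate.** We prove upper and lower bounds that match simultaneously in $T$, $K$, $M$ and $N$ (Theorem 2). The lower bound covers every randomized routing rule and optimizer in the model.
- **A depth law.** For $K\le s/2$ and $K<M$, the rate is $T^{-1/3}+N^{-K}$ (Corollary 1). A second expert therefore lowers the floor from $1/N$ to $1/N^2$ when $s\ge4$.
- **An optimal routing rule at nearly top-1 cost.** In the same range, our rule uses one expert in almost every layer. In a few random layers it extrapolates between several experts, and it may reverse the sign of the token's gradient (Theorem 1). Estimators of this form need negative weights to have bias below order $1/N$ (Proposition 1).
- **The compute-optimal $K$.** When each token is charged $NK$ activations, we determine the optimal $K$ up to constants at every budget $R$. For $R=N^{1+a}$ with $0<a\le3s/2$ and $N\to\infty$, the smallest order-optimal choice is $\lceil\log(R/N)/(3\log N)\rceil$, provided that $M$ is larger (Corollary 2).

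## 2. Related Works

Theory for MoE has addressed feature learning on clustered data (Chen et al., 2022), statistical risk under dense and sparse gates (Ghosh et al., 2026), and expert optimization under a frozen router (Fu et al., 2026). Another line designs gradient estimators for discrete routing (Kool et al., 2021; Liu et al., 2023; Zhao et al., 2026) or approximates the dense gradient from sparse activations (Panda et al., 2025). These works do not give an optimization lower bound in terms of $K$.

The multiplier $1/N$ is the depth scaling used for hyperparameter transfer in MoE models by Jiang et al. (2026). Under this scaling, Chizat (2025) shows that the sampling error of a residual network is governed by the product of depth and width. Our depth law shows that the best achievable bias is not a function of $NK$ alone.

For $N=1$, our problem is a form of conditional stochastic optimization. Hu et al. (2020) prove lower bounds for an oracle whose bias is prescribed. He and Kasiviswanathan (2023) reduce the bias by higher-order extrapolation, and theirs is the closest upper bound to ours. Şen et al. (2026) treat many nested levels by multilevel Monte Carlo, with random branching and moment requirements that grow with the depth. Bullins et al. (2016) use indistinguishable distributions to prove error floors for linear prediction from a limited number of attributes, and theirs is the closest lower bound. We are not aware of earlier work that identifies the sharp dependence on depth under a cap in each layer.

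Several of our tools are borrowed.

- Sampling from a signed measure at each step of a computation is the idea of probabilistic error cancellation (Temme et al., 2017).
- Raising the order of a scheme by correcting a few random steps appears in Alfonsi and Bally (2021).
- Our unbiased estimates of polynomials are U-statistics (Hoeffding, 1948).
- The outer optimizer is SPIDER (Fang et al., 2018).
- One lower bound uses the secret sharing of Shamir (1979).
- The term $T^{-1/3}$ is the known rate of Arjevani et al. (2023). We adapt their construction to our function class.

## 3. Problem Formulation

Fix an integer $s\ge1$. Throughout, $c$ and $C$ are positive constants that depend only on $s$, and $\asymp$ denotes equality up to such constants. Vector norms are Euclidean, and derivatives are measured in operator norm. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

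### 3.1. Forward Computation of MoE

Let $w\in\mathbb R^D$ collect all parameters. A random token $x$ determines scores $g_{n,m}(w,h)\in\mathbb R$, experts $E_{n,m}(w,h)\in\mathbb R^d$ and a loss $\ell(w,h)$, for $n\in[N]$ and $m\in[M]$. We suppress $x$ from the notation. The state $h\in\mathbb R^d$ is the displacement of the residual stream from the token's embedding. Dense routing computes

$$
\pi_{n,m}=\frac{e^{g_{n,m}}}{\sum_{m'}e^{g_{n,m'}}},\qquad h_0=0,\qquad
h_n=h_{n-1}+\frac1N\sum_{m=1}^M(\pi_{n,m}E_{n,m})(w,h_{n-1}). \tag{1}
$$

The objective is $F(w)=\mathbb E_x f(w,x)$, where $f(w,x)=\ell(w,h_N)$.

### 3.2. Sparse Training Algorithms

**Definition 1.** A *$K$-sparse algorithm* is a randomized procedure with $T$ rounds. Each round has three steps.

1. The algorithm lists some parameter vectors. The length of the list has a finite bound that does not depend on the instance or its dimensions.
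2. A fresh independent token is drawn.
3. The algorithm adaptively activates at most $K$ experts in each layer. It may query values and derivatives of all scores, of the loss and of the activated experts, at the listed parameter vectors and at arbitrary states $h$.

The algorithm learns about the token only through these answers. After the last round it outputs a vector $\hat w$.

The definition includes mini-batch SGD and Adam with top-$K$ routing, noisy routing, and methods that remember expert outputs from earlier tokens.

### 3.3. Signed Routing

Let $K<M$ and $r=\min\{K,s\}$. Fix an anchor $\tilde w$, and let $\mathcal B$ be the closed unit ball around it. We describe one layer and omit its index.

**(1) Expert estimates.** Put

$$
q_m=\pi_m(\tilde w,0),\qquad U_m(w,h)=\frac{\pi_m(w,h)}{q_m}\,\chi(\|h\|^2/4)\,E_m(w,h).
$$

Choose a set $S\subseteq[M]$ and a sample size $k$ as follows.

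- If $(r+1)(M-K)\le M$, let $k=M-K$, and let $S$ contain the $(r+1)k$ experts with the smallest $q_m$.
- Otherwise, let $k=\lfloor K/r\rfloor$ and $S=[M]$.

Write $q(S)=\sum_{m\in S}q_m$. Draw independent indices $m_{ij}$ from $q$ conditioned on $S$, and set

$$
Y_i=\sum_{m\notin S}q_mU_m+\frac{q(S)}k\sum_{j=1}^kU_{m_{ij}},\qquad i\in[r]. \tag{2}
$$

**(2) Mixing rule.** Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and let $\bar e$ be its average. For $t\in\mathbb R^r$, put $a(t)=\bar e+\sum_it_i(e_i-\bar e)$. The entries of $a(t)$ sum to one, and $a(e_1)=e_1$. For a polynomial $Q$ on $\mathbb R^r$, define

$$
\mathcal L(Q)=Q(0)+\partial_1Q(0)+\sum_{I\subseteq[r],\,|I|\ge2}\gamma_{|I|}\,\partial_IQ(0),\qquad \gamma_j=\frac{(r-j)!}{r!},
$$

where $\partial_I=\prod_{i\in I}\partial_i$. Let $p_\tau$ be the tensor-product Lagrange basis of the grid $\{0,\dots,s\}^r$, and let $p_{\tau,N}(t)=p_\tau(t/\sqrt N)$. The mixing rule is the finite signed measure

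$$
\nu=\delta_{e_1}+\sum_\tau b_\tau\,\delta_{a(\sqrt N\tau)},\qquad b_\tau=\mathcal L(p_{\tau,N})-p_{\tau,N}(e_1). \tag{3}
$$

It depends only on $r$, $s$ and $N$. We write $\|\nu\|$ for the total mass of $|\nu|$.

**(3) Gradient.** Independently for each layer, draw $a_n$ from $|\nu|/\|\nu\|$ and put $\omega_n=\|\nu\|\operatorname{sign}\nu(\{a_n\})$. Starting from $\hat h_0=0$, compute

$$
\hat h_n=\hat h_{n-1}+\frac1N\sum_{i=1}^ra_{n,i}Y_{n,i}(w,\hat h_{n-1}),\qquad
G(w)=\Big(\prod_{n=1}^N\omega_n\Big)\nabla_w\big[\ell(w,\hat h_N(w))\big]. \tag{4}
$$

This is one forward and backward pass, with $q$ and all random choices held fixed. Terms with $a_{n,i}=0$ are not evaluated. For $K=M$, we use $G(w)=\nabla_wf(w,x)$.

**Algorithm 1** (SPIDER with signed routing). Let $T\ge2$, $B=\lfloor(T/2)^{1/3}\rfloor$ and $w_0=0$. For $t=0,\dots,B^2-1$:

1. If $B$ divides $t$, set $\tilde w=w_t$, and let $d_t$ be the average of $G(w_t)$ over $B^2$ fresh tokens.
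2. Otherwise, let $d_t-d_{t-1}$ be the average of $G(w_t)-G(w_{t-1})$ over $B$ fresh tokens. The two passes on a token share all random choices, and hence use the same experts.
3. Set $w_{t+1}=w_t-d_t/(B\|d_t\|)$, with no move if $d_t=0$.

Output a uniformly random element of $w_0,\dots,w_{B^2-1}$.

## 4. Convergence Analysis

### 4.1. Motivations

The top-$K$ loss changes with $K$, so its gradient norms at different values of $K$ measure progress on different problems. The dense loss $F$ gives a common target, and it is the reference used in Theorem 1 of [S]. All of our results concern $F$. They make no claim about stationary points of the discontinuous top-$K$ loss.

The analysis in [S] controls the routing discrepancy through an inequality $\pi_{n,m}\le\delta^t/M$ at iteration $t$, and it needs $\sum_t\delta^t<\infty$. Since the gate weights sum to one, the inequality forces $\delta^t\ge1$. That argument therefore does not show that the discrepancy disappears. We show that a cost of sparsity remains for every $K<M$, and we find its order.

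### 4.2. Convergence Rate under Sparse Routing

**Assumption 1.** For every token, $\|E_{n,m}\|\le1$. The scores and experts are $C^{s+1}$ in $(w,h)$, and their derivatives of orders $1,\dots,s+1$ have norm at most $1$.

**Assumption 2.** The loss is $C^{s+1}$ in $(w,h)$. Its derivatives of orders $1,\dots,s+1$ have norm at most $\Lambda(x)$, where $\mathbb E\Lambda^2\le1$.

**Assumption 3.** The objective is finite, and $F(0)-\inf F\le1$.

No convexity or load balance is assumed, and the gate weights may be arbitrarily uneven. Define

$$
v=\frac1N\Big(\frac1K-\frac1M\Big),\qquad \Delta_K=v^{\min\{K,\,s/2\}}.
$$

**Theorem 1.** *Under Assumptions 1–3, signed routing activates at most $K$ experts in each layer. For all $w,w'\in\mathcal B$,*

$$
\|\mathbb EG(w)-\nabla F(w)\|\le C\Delta_K, \tag{5}
$$

$$
\mathbb E\|G(w)\|^2\le C,\qquad \mathbb E\|G(w)-G(w')\|^2\le C\|w-w'\|^2. \tag{6}
$$

*If $K\le s$ and $K<M$, the expected number of experts activated in the whole network is at most $N+C$.*

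*Proof.* See Appendix A.

**Remark 1.** An ordinary extrapolation formula has coefficients whose absolute values sum to a constant larger than one. Sampling such a formula in every layer would make the gradient weight exponential in $N$. The nodes in (3) are spread over a distance $\sqrt N$, which gives $\|\nu\|\le1+C/N$. This is why the constants in (6) do not depend on the depth.

Let $\mathcal E(T,K)=\inf\sup\mathbb E\|\nabla F(\hat w)\|$. The infimum is over $K$-sparse algorithms with $T$ rounds. The supremum is over instances with the given $N$ and $M$ that satisfy Assumptions 1–3, in all finite dimensions $D$ and $d$.

**Theorem 2 (Minimax rate).** *For all $T\ge1$, $N\ge1$ and $1\le K\le M$,*

$$
\mathcal E(T,K)\asymp T^{-1/3}+\Big[\frac1N\Big(\frac1K-\frac1M\Big)\Big]^{\min\{K,\,s/2\}}.
$$

*For $T\ge2$, Algorithm 1 attains this rate.*

*Proof.* Appendix B proves the upper bound. Appendices C and D prove the lower bounds $c\Delta_K$ and $cT^{-1/3}$.

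**Remark 2.** The token term has no factor $M/K$. Sparsity enters only through an additive floor, which no amount of data removes.

**Corollary 1 (Depth law).** *If $K\le s/2$ and $K<M$, then*

$$
\mathcal E(T,K)\asymp T^{-1/3}+N^{-K}.
$$

*This rate is attained with at most $N+C$ expected activations per token.*

*Proof.* Here $1/(K(K+1))\le Nv\le1$. Apply Theorems 1 and 2. ∎

**Remark 3.** The obstruction behind $N^{-K}$ is simple. Observing $K$ experts reveals nothing about a parity among $K+1$ experts of one layer. Such a parity can change the gradient by order $N^{-K-1}$ in each of $N$ layers. The hard instance has one parameter, a scalar state, experts with outputs $\pm1$ and a trigonometric loss.

**Proposition 1 (Negative weights are needed).** *Consider an estimator $W\,\nabla_w[\ell(w,\hat h(w))]$ with $W\ge0$ and $\mathbb EW=1$. Suppose that $W$ and $\hat h$ are computed from the scores and from at most $K$ experts per layer, without consulting the loss. On some instance satisfying Assumptions 1–3, its bias at $w=0$ is at least $cv$.*

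*Proof.* See Appendix E.

**Remark 4.** Proposition 1 covers backpropagation through top-$K$ routing and through sampled routing. For $2\le K\le s/2$ and $K<M$, their worst-case bias exceeds that of signed routing by a factor of at least $cN^{K-1}$.

### 4.3. Performance–Cost Trade-off

As in [S], we charge each token a cost proportional to $K$. We count $NK$ expert activations and ignore the cost of the gates. For a budget $R\ge N$ and $K\le\min\{M,R/N\}$, put $\mathcal E_R(K)=\mathcal E(\lfloor R/(NK)\rfloor,K)$. Theorem 2 gives

$$
\mathcal E_R(K)\asymp(NK/R)^{1/3}+\Delta_K. \tag{7}
$$

**Corollary 2 (Compute-optimal sparsity).**

*(i) Let $R=N^{1+a}$ with fixed $0<a\le3s/2$. Put*

$$
K_0=\Big\lceil\frac a3\Big\rceil=\Big\lceil\frac{\log(R/N)}{3\log N}\Big\rceil,
$$

*and let $M>K_0$. For large $N$, we have $\mathcal E_R(K_0)\asymp\min_K\mathcal E_R(K)\asymp N^{-a/3}$. Every $K<K_0$ has the polynomially larger error $\mathcal E_R(K)\asymp N^{-K}$.*

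*(ii) For all $N$, $M$ and $R\ge N$, every minimizer $K^*$ of $\mathcal E_R$ satisfies*

$$
K^*\asymp\min\Big\{M,\ \max\Big\{1,\ \frac{R^{2/(3s+2)}}N\Big\}\Big\}.
$$

*Proof.* See Appendix F.

**Remark 5.** Apart from the constraint $K\le M$, the order of the optimum does not depend on the number of experts. It grows with the budget, whereas the minimizer of the bound in [S] does not depend on $R$. For $s\ge6$, one expert per layer suffices for up to $N^3$ tokens, two suffice for up to $N^6$, and three for up to $N^9$. This offers one possible explanation for the small optimal values observed in [S].

## 5. A Worked Example

We report no experiments, but the separation can be computed exactly in a small case. Let $M\ge4$ be even and let all scores be zero. In every layer, the first half of the experts output $+1$ and the rest output $-1$. Take $\ell(w,h)=\sin w\cos h$, up to normalization. The dense state is $0$, so $F'(0)=1$.

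For $K=2$, a simplified signed rule has two atoms and needs no cutoff here:

$$
\nu=\Big(1+\frac1{2N}\Big)\delta_{(1,0)}-\frac1{2N}\,\delta_{(\frac12+\theta,\,\frac12-\theta)},\qquad\theta=\sqrt{N+\tfrac14}.
$$

It satisfies $\int(a_1^2+a_2^2)\,d\nu=0$, so the routing variance cancels. The gradient weight has absolute value $(1+1/N)^N\le e$, and

$$
\mathbb EG(0)=\Big[\cos\frac1N+\frac1{4N}\Big(\cos\frac1N-\cos\frac{\sqrt{4N+1}}N\Big)\Big]^N=1-\frac1{6N^2}+O(N^{-3}).
$$

For comparison, averaging $K$ independently sampled experts gives the mean gradient $\cos^{NK}(1/(NK))$.

| Routing rule | Expected expert calls per token | Bias at $w=0$ |
|---|---|---|
| Top-2, ties broken by index | $2N$ | $1-\cos1$ |
| One sampled expert | $N$ | $\sim1/(2N)$ |
| Average of two sampled experts | $2N$ | $\sim1/(4N)$ |
| Signed rule, $K=2$ | less than $N+\frac12$ | $\sim1/(6N^2)$ |

## 6. Conclusion

We determined the minimax rate for optimizing the dense loss of a smooth residual MoE under a cap of $K$ experts per layer. For $K\le s/2$ and $K<M$, the cap creates a floor of order $N^{-K}$, and signed routing reaches it with a constant expected number of activations beyond top-1 routing.

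The results are worst-case statements in a single-pass black-box model. They use the multiplier $1/N$, they do not model attention between tokens, and their constants may grow quickly with $s$. The floor comes from the cap on each token: an algorithm that may occasionally run a dense pass has no floor. Whether signed routing helps in practical training remains to be tested.

## References

[S] The source paper, on the convergence of MoE training under top-$K$ routing and the choice of $K$ under a compute budget.

Alfonsi, A. and Bally, V. (2021). A generic construction for high order approximation schemes of semigroups using random grids. *Numerische Mathematik*.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

Bullins, B., Hazan, E. and Koren, T. (2016). The limits of learning with missing data. *NeurIPS*.

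Chen, Z., Deng, Y., Wu, Y., Gu, Q. and Li, Y. (2022). Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*.

Chizat, L. (2025). The hidden width of deep ResNets. arXiv:2509.10167.

Fang, C., Li, C. J., Lin, Z. and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Fedus, W., Zoph, B. and Shazeer, N. (2022). Switch Transformers. *JMLR*.

Fu, G., Javanmard, A., Bateni, M. and Mirrokni, V. (2026). BRANCH-MoE. arXiv:2610.06725.

Ghosh, S., Nguyen, H. and Rinaldo, A. (2026). Sparsity saves compute, not samples. arXiv:2610.15039.

He, L. and Kasiviswanathan, S. P. (2023). Debiasing conditional stochastic optimization. arXiv:2304.10613.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.

Hu, Y., Zhang, S., Chen, X. and He, N. (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. arXiv:2002.10790.

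Jacobs, R., Jordan, M., Nowlan, S. and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Computation*.

Jiang, T., Bordelon, B., Pehlevan, C. and Hanin, B. (2026). Hyperparameter transfer with mixture-of-experts layers. arXiv:2601.20205.

Kool, W., Maddison, C. and Mnih, A. (2021). Unbiased gradient estimation with balanced assignments for mixtures of experts. arXiv:2109.11817.

Liu, L., Gao, J. and Chen, W. (2023). Sparse backpropagation for MoE training. arXiv:2310.00811.

Panda, A. et al. (2025). Dense backpropagation improves training for sparse mixture-of-experts. Preprint.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.

Şen, B., Hu, Y. and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*.

Shazeer, N. et al. (2017). Outrageously large neural networks. *ICLR*.

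Temme, K., Bravyi, S. and Gambetta, J. (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters*.

Zhao, H., Shao, Z., Van den Broeck, G. and Zeng, Z. (2026). ProbMoE. arXiv:2606.01509.

## A. Proof of Theorem 1

Let $\mu_n=\sum_mq_{n,m}U_{n,m}$. Given the token, $Y_{n,1},\dots,Y_{n,r}$ are independent and identically distributed with mean $\mu_n$. The states in (1) satisfy $\|h_n\|\le1$, where the cutoff equals one. Hence the recursion $h_n=h_{n-1}+\mu_n(w,h_{n-1})/N$ reproduces the dense network.

### A.1. Smoothness and stability

**Lemma 1.** *On $\mathcal B\times\mathbb R^d$, the maps $U_m$, $Y_i$ and $\mu$, and their derivatives up to order $s+1$, are bounded by $C$.*

*Proof.* We have $D\pi_m=\pi_m(Dg_m-\sum_{m'}\pi_{m'}Dg_{m'})$. Leibniz's rule and induction give $\|D^j\pi_m\|\le C\pi_m$ for $j\le s+1$. Also, $\log\pi_m$ is $2$-Lipschitz, so $\pi_m/q_m\le e^{2\sqrt5}$ when $w\in\mathcal B$ and $\|h\|\le2$. The cutoff vanishes for $\|h\|\ge2$. This proves the claim for $U_m$. The maps $Y_i$ and $\mu$ are convex combinations of the $U_m$. ∎

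**Lemma 2.** *Suppose that $\|D^j\varphi_n\|\le\beta_n$ on $\mathcal B\times\mathbb R^d$ for $1\le j\le s+1$. Then the composition of the maps $(w,h)\mapsto(w,h+\varphi_n(w,h))$ has derivatives of these orders bounded by $C\exp(C\sum_n\beta_n)$.*

*Proof.* Let $u_{j,n}$ be the supremum norm of the $j$-th derivative after $n$ maps. Then $u_{1,n}\le(1+\beta_n)u_{1,n-1}$. For $j\ge2$, the higher-order chain rule gives

$$
u_{j,n}\le(1+\beta_n)u_{j,n-1}+C\beta_n\Big(1+\max_{i<j}u_{i,n-1}\Big)^j.
$$

Iterate in $n$ and use induction on $j$. ∎

By these lemmas, the derivatives of $f$ of orders $1,\dots,s+1$ are bounded by $C\Lambda$. The anchor is arbitrary, so this holds for every $w$. Therefore $\nabla F=\mathbb E\nabla f$, $\|\nabla F\|\le C$ and $\|\nabla^2F\|\le C$. This also proves the theorem for $K=M$. From now on, let $K<M$.

### A.2. The two sampling rules

**Lemma 3.** *The estimates (2) together use at most $K$ experts, and $q(S)^2/k\le CNv$. If $K\le s$, each $Y_i$ uses one expert.*

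*Proof.* In the first case of Section 3.3, the number of experts is at most $M-(r+1)k+rk=K$. Moreover, $q(S)\le(r+1)k/M$ and $Nv=k/(KM)\ge k/M^2$.

In the second case, the number is at most $rk\le K$. Moreover, $k\ge K/(2r)$ and $Nv\ge1/((r+1)K)$. Both cases give the stated bound.

If $K\le s$, then $r=K$, and the first case occurs only when $M=K+1$. In either case $S=[M]$ and $k=1$. ∎

**Lemma 4.** *The measure $\nu$ has the following properties.*

*(a) Its total mass is one, $\|\nu-\delta_{e_1}\|\le C/N$, and every atom satisfies $\|a\|_1\le C\sqrt N$.*

*(b) Let $Z_1,\dots,Z_r$ be bounded, centered, independent and identically distributed vectors. Let $P(z)=A[z,\dots,z]$ for a symmetric $j$-linear form $A$, with $1\le j\le s$. Then*

$$
\mathbb E\int P\Big(\sum_ia_iZ_i\Big)d\nu(a)
$$

*vanishes if $j\le r$. For every such $j$, its absolute value is at most $C\|A\|\,\mathbb E\|Z_1\|^j$.*

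*Proof.* (a) The functional $Q\mapsto\mathcal L(Q)-Q(e_1)$ vanishes on affine functions. The monomials of $p_{\tau,N}$ of degree at least two have coefficients bounded by $C/N$. Hence $|b_\tau|\le C/N$.

If $\deg Q\le s$, interpolation gives $Q=\sum_\tau Q(\sqrt N\tau)p_{\tau,N}$. Consequently,

$$
Q(e_1)+\sum_\tau b_\tau Q(\sqrt N\tau)=\mathcal L(Q). \tag{8}
$$

Taking $Q=1$ shows that the total mass is one. The bound on the atoms follows from (3).

(b) Let $\bar Z$ be the average of the $Z_i$, and put $Q(t)=P(\bar Z+\sum_it_i(Z_i-\bar Z))$. By (8), the integral equals $\mathcal L(Q)$. The coefficients of $Q$ are at most $C\|A\|\max_i\|Z_i\|^j$, and $\mathcal L$ does not depend on $N$. This proves the bound.

Now let $j\le r$, and define

$$
\Psi(z)=\sum_{I\subseteq[r]}\gamma_{|I|}\,D^{|I|}P(z)\big[(Z_i-z)_{i\in I}\big].
$$

Differentiate $\Psi$ in a direction $e$. For $|I|<r$, the term $D^{|I|+1}P(z)[e,(Z_i-z)_{i\in I}]$ has coefficient $\gamma_{|I|}-(r-|I|)\gamma_{|I|+1}=0$. For $|I|=r$, it vanishes because $D^{r+1}P=0$. Thus $\Psi$ is constant. By independence and centering,

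$$
\mathbb E\Psi(\bar Z)=\mathbb E\Psi(0)=P(0)=0.
$$

The terms of $\Psi(\bar Z)$ with $|I|=1$ sum to zero, since $\sum_i\partial_iQ(0)=0$. Therefore $\mathcal L(Q)=\Psi(\bar Z)+\partial_1Q(0)$. The variables $\partial_iQ(0)$ are identically distributed and sum to zero, so each has mean zero. Hence $\mathbb E\mathcal L(Q)=0$. ∎

### A.3. Cost and second moments

By Lemma 4(a), $\Pr(a_n\ne e_1)\le C/N$. With Lemma 3, this proves both claims about the number of activations.

Put $W_n=\omega_1\cdots\omega_n$ and $X=N^{-1}\sum_n\|a_n\|_1$. Then $|W_n|\le(1+C/N)^N\le e^C$. For every fixed $\lambda>0$,

$$
\mathbb Ee^{\lambda X}\le\Big(e^{\lambda/N}+\frac CNe^{C\lambda}\Big)^N\le\exp\big(\lambda+Ce^{C\lambda}\big). \tag{9}
$$

Apply Lemma 2 with $\beta_n=C\|a_n\|_1/N$. On $\mathcal B$, the first two derivatives of $\hat h_n$ are at most $Ce^{CX}$, and those of $\ell(w,\hat h_N(w))$ are at most $C\Lambda e^{CX}$. Since $X$ is independent of the token, (9) gives (6).

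### A.4. Bias

Fix the token, a point $w\in\mathcal B$ and a unit vector $e\in\mathbb R^D$. We follow the state together with its derivative in the direction $e$. Put $\hat z_n=(\hat h_n,\partial_e\hat h_n)$. For a map $U(w,h)$, write

$$
U^\sharp(h,\dot h)=\big(U(w,h),\ DU(w,h)[(e,\dot h)]\big).
$$

Since the entries of $a_n$ sum to one, (4) gives $\hat z_n=\zeta_n+\sum_ia_{n,i}Z_{n,i}$, where

$$
\zeta_n=\hat z_{n-1}+\frac1N\mu_n^\sharp(\hat z_{n-1}),\qquad Z_{n,i}=\frac1N(Y_{n,i}^\sharp-\mu_n^\sharp)(\hat z_{n-1}).
$$

Let $\mathbb E_n$ denote expectation given the random choices in layers $1,\dots,n-1$. Put $J_n=1+\|\partial_e\hat h_{n-1}\|$ and $\sigma=\sqrt{v/N}$. By Section A.3, each fixed moment of $J_n$ is bounded by a constant.

Under $\mathbb E_n$, the $Z_{n,i}$ are centered, independent, identically distributed and independent of $a_n$. Each is a sum of $k$ independent centered vectors of norm at most $CJ_nq(S)/(Nk)$. We use the following inequality (Pinelis, 1994): a sum of $k$ independent centered vectors in the unit ball of a Hilbert space has norm at least $t$ with probability at most $2e^{-t^2/(2k)}$. Together with Lemma 3, it yields

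$$
\mathbb E_n\|Z_{n,i}\|^j\le C(J_n\sigma)^j,\qquad1\le j\le s+1. \tag{10}
$$

Let $\Phi_n(w,h)$ be the loss obtained by starting from $h$ and running the mean layers $\mu_{n+1},\dots,\mu_N$. Define $V_n(h,\dot h)=D\Phi_n(w,h)[(e,\dot h)]$. By the chain rule,

$$
V_0(\hat z_0)=\partial_ef(w,x),\qquad V_{n-1}(\hat z_{n-1})=V_n(\zeta_n),\qquad W_NV_N(\hat z_N)=\langle e,G(w)\rangle.
$$

Lemmas 1 and 2 give

$$
\|D^jV_n(\zeta_n+z)\|\le C\Lambda J_n(1+\|z\|),\qquad1\le j\le s. \tag{11}
$$

**The case $s\ge2$.** With $W_0=1$, the definition of $\omega_n$ gives

$$
\mathbb E_n\big[W_nV_n(\hat z_n)\big]-W_{n-1}V_{n-1}(\hat z_{n-1})
=W_{n-1}\,\mathbb E_n\!\int\Big[V_n\Big(\zeta_n+\sum_ia_iZ_{n,i}\Big)-V_n(\zeta_n)\Big]d\nu(a). \tag{12}
$$

Expand $V_n$ around $\zeta_n$ to degree $s-1$. There are three kinds of terms.

*Terms of degree at most $r$.* These contribute zero by Lemma 4(b).

*Terms of degree between $r+1$ and $s-1$.* These exist only when $r=K<s$. By Lemma 4(b), (10) and (11), they contribute at most $C\Lambda J_n^s\sigma^{K+1}$. Since $\sigma\le1/N$ and $Nv\ge1/(K(K+1))$, we have $\sigma^{K+1}\le Cv^K/N$.

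*The remainder.* At displacement $z$, it is at most $C\Lambda J_n(1+\|z\|)\|z\|^s$. The atom $e_1$ has absolute mass at most $C$. The other atoms have total absolute mass at most $C/N$ and satisfy $\|a\|_1\le C\sqrt N$. Since $\sqrt N\sigma=\sqrt v\le1$, the contribution is at most

$$
C\Lambda J_n^{s+2}\Big(\sigma^s+\frac1Nv^{s/2}\Big)\le C\Lambda J_n^{s+2}\,\frac{v^{s/2}}N.
$$

The last step uses $s\ge2$.

Thus (12) has absolute value at most $C\Lambda J_n^{s+2}\Delta_K/N$. Taking expectations and summing over $n$ gives

$$
\big|\mathbb E[\langle e,G(w)\rangle\mid x]-\partial_ef(w,x)\big|\le C\Lambda\Delta_K. \tag{13}
$$

**The case $s=1$.** Here $r=1$, so $a_n=1$ and $W_n=1$. Let $z_0=0$ and $z_n=z_{n-1}+\mu_n^\sharp(z_{n-1})/N$. Then $V_N(z_N)=\partial_ef(w,x)$. Both $z_n$ and $\hat z_n$ stay in a ball of radius $C$. On that ball, $\mu_n^\sharp$ is $C$-Lipschitz and $V_N$ is $C\Lambda$-Lipschitz. Hence

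$$
\|\hat z_n-z_n\|\le\frac CN\sum_{j<n}\|\hat z_j-z_j\|+\Big\|\sum_{j\le n}Z_{j,1}\Big\|.
$$

The last sum is a martingale with second moment at most $CN\sigma^2=Cv$. The discrete Grönwall inequality gives $\mathbb E\|\hat z_N-z_N\|\le C\sqrt v$, which proves (13).

In both cases, averaging (13) over the token and maximizing over $e$ gives (5). ∎

## B. Proof of Theorem 2: Upper Bound

For $T=1$, the bound follows from $\|\nabla F\|\le C$. Let $T\ge2$. Algorithm 1 uses at most $2B^3\le T$ tokens and lists at most three parameter vectors for each. By Theorem 1, it is $K$-sparse.

Consider $B$ consecutive steps with the same anchor, and condition on the history before them. Their iterates lie in $\mathcal B$. Let $\bar G(w)=\mathbb EG(w)$ for this anchor. Then $d_t-\bar G(w_t)$ is a martingale over these steps. By (6),

$$
\mathbb E\|d_t-\bar G(w_t)\|^2\le\frac C{B^2}+B\cdot\frac CB\cdot\frac1{B^2}\le\frac C{B^2}.
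$$

With (5), this gives $\mathbb E\|d_t-\nabla F(w_t)\|\le C(1/B+\Delta_K)$.

For any vectors $g$ and $d$, we have $\langle g,d/\|d\|\rangle\ge\|g\|-2\|d-g\|$, with the convention $0/0=0$. Since $\|\nabla^2F\|\le C$,

$$
F(w_{t+1})\le F(w_t)-\frac1B\|\nabla F(w_t)\|+\frac2B\|d_t-\nabla F(w_t)\|+\frac C{B^2}.
$$

Sum over the $B^2$ steps and use Assumption 3. The result is

$$
\mathbb E\|\nabla F(\hat w)\|\le C(1/B+\Delta_K)\le C(T^{-1/3}+\Delta_K).\qquad∎
$$

## C. Proof of Theorem 2: The Error Floor

There is nothing to prove when $K=M$, so let $K<M$. We construct pairs of instances indexed by $b\in\{-1,1\}$, with a scalar parameter and objectives

$$
F_b(w)=A\big(b\sin(w/\rho)+\cos(w/\rho)\big),\qquad0<A\le1/4. \tag{14}
$$

These objectives satisfy Assumption 3. Moreover, $F_1'(w)^2+F_{-1}'(w)^2=2A^2/\rho^2$ for every $w$. If an algorithm's output has the same law on both instances, its expected gradient norm is therefore at least $A/(2\rho)$ on one of them.

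In each construction, the experts of a layer are divided into $\Gamma\le M$ nonempty groups. Constant scores give each group gate mass $1/\Gamma$. All experts in a group output the same unit vector, which depends only on the token. Assumption 1 then holds.

The scores and the loss will depend on neither the token nor $b$. Suppose that, for every selection of at most $K$ groups in each layer, the joint law of their outputs does not depend on $b$. Fix the algorithm's random seed. Any given transcript occurs exactly when the groups queried in it have the recorded outputs, so it has the same probability on both instances. Hence the output law is the same, even for adaptive algorithms.

### C.1. Parity within a layer

Let $\Gamma=K+1$ and $d=1$. In each layer, the group outputs are uniform signs conditioned on having product $b$. Different layers are independent. Any $K$ signs in a layer are independent and uniform, so the instances are indistinguishable.

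Put $\theta=1/(N\Gamma)\le1/2$ and $\tau=\tan^\Gamma\theta$. The final state is $\theta$ times the sum of all signs. Therefore

$$
\mathbb E_be^{\mathrm ih_N}=\big(\cos^\Gamma\theta+b\,\mathrm i^\Gamma\sin^\Gamma\theta\big)^N=(\cos\theta)^{1/\theta}\,(1+b\,\mathrm i^\Gamma\tau)^N.
$$

We have $(\cos\theta)^{1/\theta}\ge1-\theta/2\ge3/4$. Also, $\theta\le\tan\theta\le2\theta\le1/N$, so $N\tau\le1$. Keep the linear term of the binomial expansion and bound the other odd terms by $\sinh(N\tau)-N\tau$. Since $\sinh y\le1.2y$ on $[0,1]$,

$$
2\varepsilon:=\big|\mathbb E_1e^{\mathrm ih_N}-\mathbb E_{-1}e^{\mathrm ih_N}\big|
\ge\frac32\big(2N\tau-\sinh(N\tau)\big)\ge N\tau\ge\frac{N^{-K}}{(K+1)^{K+1}}.
$$

Choose a phase $\vartheta$ and a constant $\kappa\in[-1,1]$ so that $\psi(h)=\cos(h-\vartheta)-\kappa$ satisfies $\mathbb E_b\psi(h_N)=b\varepsilon$. Set

$$
\ell(w,h)=c\big(\psi(h)\sin w+\varepsilon\cos w\big).
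$$

For small $c$, Assumption 2 holds, and (14) holds with $A=c\varepsilon$ and $\rho=1$. For $K\le s/2$, we obtain

$$
\mathcal E(T,K)\ge cN^{-K}\ge cv^K.
$$

### C.2. Secret sharing across layers

Let $\Gamma=\min\{M,2K\}>K$. Choose a prime $p\ge N\Gamma$ and distinct points $\xi_{n,i}\in\mathbb F_p$, for $n\in[N]$ and $i\in[\Gamma]$.

A token is a polynomial $P$ over $\mathbb F_p$ of degree at most $NK$. Its coefficient of degree $NK$ is $(1+b)/2\in\{0,1\}$, and its other coefficients are independent and uniform. Write $b(P)$ for the sign encoded by $P$. Group $(n,i)$ outputs the standard basis vector of $\mathbb R^{N\Gamma p}$ indexed by $(n,i,P(\xi_{n,i}))$. Any $NK$ values of $P$ are independent and uniform, so the instances are indistinguishable.

Let $h_P$ be the final dense state. Two distinct polynomials of degree at most $NK$ agree at no more than $NK$ points. Hence

$$
\|h_P-h_{P'}\|^2\ge\frac{2N(\Gamma-K)}{(N\Gamma)^2}\ge\frac v2. \tag{15}
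$$

Indeed, the middle expression equals $1/(2NK)$ when $\Gamma=2K$, and it equals $2(M-K)/(NM^2)\ge v$ when $\Gamma=M\le2K$.

Put $\rho=\sqrt v/4$, and sum over the polynomials of both instances to define

$$
\psi(h)=\sum_Pb(P)\,\chi\big(\|h-h_P\|^2/\rho^2\big).
$$

By (15), the summands have disjoint supports. Thus $\psi(h_P)=b(P)$ and $\|D^j\psi\|\le C\rho^{-j}$ for $0\le j\le s+1$, with no dependence on the dimension. Set

$$
\ell(w,h)=c\rho^{s+1}\big(\psi(h)\sin(w/\rho)+\cos(w/\rho)\big).
$$

Its derivative of order $j$ is at most $Cc\rho^{s+1-j}$, so Assumption 2 holds for small $c$. Equation (14) holds with $A=c\rho^{s+1}$. Hence $\mathcal E(T,K)\ge cv^{s/2}$ for every $K<M$.

Together, the two constructions give $\mathcal E(T,K)\ge c\Delta_K$. ∎

## D. Proof of Theorem 2: The Token Term

We adapt the probabilistic chain of Arjevani et al. (2023) so that all derivatives up to order $s+1$ are controlled. All scores and experts are zero, and the loss does not depend on $h$.

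**Construction.** Let $L=\lceil T^{1/3}\rceil$ and $p=L/(2T)\le1/2$. The token $x$ is Bernoulli with mean $p$. Write $w=(w_1,\dots,w_L)$ with $w_j\in\mathbb R^{D_0}$, where $D_0$ will be chosen below.

Put $\langle u\rangle=\sqrt{1+\|u\|^2}$ and $\phi(u)=u/\langle u\rangle$. For hidden indices $i_1,\dots,i_L\in[D_0]$, define $y_j=\phi(w_j)_{i_j}\in(-1,1)$, and let $y_0=1$.

Fix a smooth nondecreasing function $\eta$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$
u_j=\eta(y_{j-1})(1+y_j),\qquad S_j=\sum_{k\ge j}\eta(2y_k)^2,
$$

$$
F_0=\sum_{j=1}^L\big(\langle w_j\rangle-u_j\big),\qquad H=\sum_{j=1}^L\chi(S_j)u_j,\qquad
\ell=c\sqrt p\,\Big[F_0+\Big(1-\frac xp\Big)H\Big].
$$

Then $F=c\sqrt pF_0$.

**The assumptions hold.** The derivatives of $\langle\cdot\rangle$ and $\phi$ of each positive order are bounded independently of the dimension. Each summand of $F_0$ and of $S_j$ depends on at most two adjacent blocks. Therefore $\|\nabla F_0\|\le C\sqrt L$, and the derivatives of $F_0$ and $S_j$ of orders $2,\dots,s+1$ are at most $C$.

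Moreover, $\|\nabla S_j\|^2\le CS_j$, and the derivatives of $\chi$ vanish for $S_j\ge1$. Each summand of $H$ thus has derivatives bounded by $C$.

The $j$-th summand of $H$ can be nonzero only if $y_{j-1}>1/4$ and $y_k<1/4$ for all $k\ge j$. These open sets are disjoint for different $j$. At any point, at most one summand has a nonzero derivative of a given order. Otherwise, two such derivatives would be nonzero on a neighborhood, and that neighborhood would meet the open set of one summand, where the other vanishes identically. Hence the derivatives of $H$ are bounded by $C$.

We may therefore take $\Lambda=Cc\sqrt p\,(\sqrt L+|1-x/p|)$. Since $pL\le2$, we have $\mathbb E\Lambda^2\le Cc^2$. Also, $F_0(0)-\inf F_0\le2L$ and $\sqrt pL\le2$. Assumptions 2 and 3 hold for small $c$.

**The gradient is large until the chain ends.** Suppose that $y_L<1/2$. Let $j$ be the first index with $y_j<1/2$, and write $y=y_j$. Then $\eta(y_{j-1})=1$, and $u_{j+1}$, if present, is nondecreasing in $y_j$. Consequently,

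$$
\nabla_{w_j}F_0=(1+\alpha y)\phi(w_j)-\alpha e_{i_j}\qquad\text{for some }\alpha\ge1/\langle w_j\rangle.
$$

The component along $e_{i_j}$ is $y-\alpha(1-y^2)$. If its absolute value is below $0.1$, then $y>-0.1$ and $\alpha<0.8$. In that case, the orthogonal component has norm at least

$$
(1+\alpha y)\sqrt{1-\alpha^2-y^2}\ge0.92\sqrt{0.11}>0.1.
$$

Thus $y_L<1/2$ implies $\|\nabla F_0\|\ge0.1$.

**Progress is slow.** Fix an algorithm that lists at most $n_0$ vectors per round. Draw the hidden indices independently and uniformly. Let $k_t=x_1+\dots+x_t$, and regard the output as the list of round $T+1$.

Call round $t$ *ordinary* if each of its listed vectors satisfies $y_j<1/8$ for all $j>k_{t-1}$. Define a reference run in which round $t$ is answered after replacing $y_j$ by $0$ for every $j>k_t$.

In an ordinary round, this replacement does not change the loss near any listed vector. To see this, put $k=k_{t-1}$ and assume $k<L$, since otherwise nothing is replaced. The variables $y_j$ with $j>k$ contribute nothing to any $S_i$, and $u_j=0$ for $j\ge k+2$. The remaining term $u_{k+1}$ has coefficient $-c\sqrt p\,x_t/p$ in $\ell$. It is absent if $x_t=0$, and $y_{k+1}$ is not replaced if $x_t=1$.

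Condition on the tokens and the algorithm's seed. In the reference run, the list of round $t$ is independent of $i_j$ for $j>k_{t-1}$. A vector $\phi(w_j)$ has at most $64$ coordinates that are at least $1/8$. Hence some round of the reference run fails to be ordinary with probability at most $64L(n_0T+1)/D_0$. Choose $D_0$ to make this at most $1/4$. Outside that event, induction over the rounds shows that the true and reference runs coincide.

Since $\mathbb Ek_T=L/2$, Markov's inequality gives $\Pr(k_T<L)\ge1/2$. Therefore $y_L(\hat w)<1/8$ with probability at least $1/4$. For some fixed choice of the hidden indices,

$$
\mathbb E\|\nabla F(\hat w)\|\ge\frac{c\sqrt p}{40}\ge\frac{c}{40\sqrt2}\,T^{-1/3}.
$$

With Appendices B and C, this proves Theorem 2. ∎

## E. Proof of Proposition 1

We may assume $K<M$. Use $\Gamma=\min\{M,2K\}$ groups of equal gate mass in each layer, with independent uniform signs as outputs. Let $h^*\in[-1,1]$ be the token's final dense state, and set

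$$
\ell(w,h)=c\sin(w)\,\varphi(h-h^*),\qquad\varphi(t)=\frac{t^2}{1+t^2}.
$$

The assumptions hold for small $c$, and $F\equiv0$. At $w=0$, the estimator has mean $c\,\mathbb E[W\varphi(\hat h-h^*)]$.

Condition on the observed signs and the random seed, which determine $W$ and $\hat h$. At least $N(\Gamma-K)$ signs remain independent and uniform. By the calculation in (15), the conditional variance of $h^*$ is at least $v/4$.

Clipping $\hat h$ to $[-1,1]$ cannot increase $\varphi(\hat h-h^*)$, and $\varphi(t)\ge t^2/5$ for $|t|\le2$. The conditional mean of $\varphi(\hat h-h^*)$ is therefore at least $v/20$. Since $W\ge0$ and $\mathbb EW=1$, the bias is at least $cv/20$. ∎

## F. Proof of Corollary 2

**(i)** By (7), every feasible $K$ has error at least $cN^{-a/3}$. The value $K_0\le\lceil s/2\rceil$ is feasible for large $N$, and

$$
\Delta_{K_0}\le N^{-\min\{K_0,\,s/2\}}\le N^{-a/3}.
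$$

Hence $\mathcal E_R(K_0)\le CN^{-a/3}$. If $K<K_0$, then $K<a/3\le s/2$ and $K<M$. Thus $\Delta_K\asymp N^{-K}$, and this term dominates (7).

**(ii)** Put $\kappa=R^{2/(3s+2)}/N$, $\varepsilon=R^{-s/(3s+2)}$ and $\bar K=\min\{M,\max\{1,\kappa\}\}$. Then

$$
(NK/R)^{1/3}=\varepsilon\,(K/\kappa)^{1/3},\qquad(NK)^{-s/2}=\varepsilon\,(\kappa/K)^{s/2}.
$$

For the upper bound, let $K_1=\lceil\max\{s,\kappa\}\rceil$. If $K_1$ is infeasible, then $K^*<K_1$. Otherwise $\mathcal E_R(K_1)\le C(NK_1/R)^{1/3}$, and (7) forces $K^*\le CK_1$. Since also $K^*\le M$, we obtain $K^*\le C\bar K$.

For the lower bound, we may assume $\bar K>2s$, so that $\bar K=\min\{M,\kappa\}$. The value $\lfloor\bar K\rfloor$ is feasible because $\kappa\le R/N$. It equals either $M\le\kappa$ or $\lfloor\kappa\rfloor$, and in both cases its error is at most $C\varepsilon$.

If $K\le\bar K/2$, then $v\ge1/(2NK)$, and so

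$$
\mathcal E_R(K)\ge cv^{s/2}\ge c\,\varepsilon\,(\kappa/K)^{s/2}.
$$

A minimizer must therefore satisfy $K^*>\bar K/2$ or $K^*\ge c\kappa$. In either case $K^*\ge c\bar K$. ∎
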